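# Meek's Conjecture for Multivariate Regression Chain Graphs: Failure, Hardness and a Correct Greedy Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper settles the extension of Meek's conjecture to multivariate regression chain graphs, which Sonntag and Peña (2012) proposed as a route to learning without faithfulness. We show that the conjecture is false, even if any fixed number of edges may be added per step, and that deciding whether it holds for a given pair of graphs is NP-complete. We also show that its purpose can nevertheless be achieved. Suppose that a greedy backward search, when choosing among the equivalent graphs that have a removable edge, always takes one with a minimal set of bidirected edges. Then the conjecture holds at every round of the search. As a result, the search returns an inclusion optimal chain graph for every probability distribution, without faithfulness or composition. Finally, the search runs in polynomial time when started from a directed acyclic graph of bounded in-degree.

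**Keywords:** Chain Graph, Multivariate Regression Chain Graph, Meek's Conjecture, Learning, Inclusion Optimality

## 1 Introduction

Multivariate regression chain graphs (CGs) describe ordered blocks of responses with correlated errors (Cox and Wermuth, 1993, 1996). Sonntag and Peña (2012) gave an algorithm for learning them under faithfulness. They also defined feasible splits and mergings, which move between Markov equivalent CGs, and proved that each equivalence class has a unique minimal set of bidirected edges. They closed by proposing to prove Meek's conjecture with these operations and thereby obtain learning algorithms that need weaker assumptions. The conjecture says that if $H$ is an independence map of $G$, then $G$ can be transformed into $H$ by edge additions, feasible splits and feasible mergings.

For directed acyclic graphs (DAGs) the conjecture is due to Meek (1997). Chickering (2002) proved it, and it is the reason why greedy equivalence search finds an inclusion optimal DAG (Chickering and Meek, 2002). It also holds for LWF chain graphs, where it gives an algorithm that is correct under the composition property (Peña, 2011; Peña et al., 2014). It fails for AMP chain graphs (Peña, 2013). Hu and Evans (2024) assume a version of it for ancestral graphs. We know of no published resolution for the multivariate regression interpretation, and the later algorithms of Javidian and Valtorta (2018) and Javidian et al. (2019) still assume faithfulness.

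This article has two main results. The first is negative. The conjecture fails on five nodes, and greedy search can get stuck even when the distribution is faithful to a DAG. Moreover, deciding whether $G$ can be transformed into $H$ is NP-complete (Theorem 2). Hence no efficiently checkable condition describes the pairs for which the conjecture holds, unless P = NP.

The second result is positive. Greedy search avoids all these failures if it starts from a DAG and introduces bidirected edges as sparingly as possible (Theorem 4). It then returns an inclusion optimal CG for any distribution, using only splits, mergings and single edge removals. Under faithfulness it recovers the true equivalence class.

The article proceeds as follows. Section 2 fixes the notation. Section 3 refutes the conjecture and proves NP-completeness. Section 4 proves the cases of the conjecture that we need. Section 5 gives the learning algorithm with its correctness and running time. Sections 6 and 7 contain some discussion.

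## 2 Preliminaries

All graphs and distributions are over a set $V$ of $n$ variables. Two nodes are joined by at most one edge, which is directed or bidirected. We write $x \circ\!\!\to y$ if $x\to y$ or $x\leftrightarrow y$. For $X\subseteq V$, the sets $pa_G(X)$ and $sp_G(X)$ contain the nodes outside $X$ that have a directed, respectively bidirected, edge into $X$. The set $An_G(X)$ consists of $X$ and all nodes with a directed path to $X$. The subgraph induced by $X$ is $G[X]$, and $bi(G)$ is the set of bidirected edges of $G$.

A path $v_1,\dots,v_m$ is *descending* if $v_i\circ\!\!\to v_{i+1}$ for all $i$. A *CG* is a graph without semi-directed cycles, i.e. descending cycles that contain a directed edge. Its *components* are the maximal sets connected by bidirected edges, and $co_G(x)$ is the component of $x$.

An inner node of a path is a *collider* if both its edges on the path have an arrowhead at it. A *collider path* is a path whose inner nodes are all colliders; a single edge counts as one. A path $(x,m,y)$ is *unshielded* if $x$ and $y$ are not adjacent. A path is *connecting* given $Z$ if its colliders are in $An_G(Z)$ and its other inner nodes are outside $Z$. We write $X\perp_G Y|Z$ if no path between $X$ and $Y$ is connecting given $Z$.

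Let $I(G)$ be the set of these separations, and $I(p)$ the set of conditional independences of a distribution $p$. A CG $H$ is an *I-map* of a set $M$ of independence statements if $I(H)\subseteq M$. An edge $e$ of an I-map $H$ is *$M$-removable* if $H-e$ is also an I-map of $M$. In these expressions we abbreviate $I(G)$ and $I(p)$ to $G$ and $p$.

We write $G\le H$ if $H$ is an I-map of $G$, $G\equiv H$ if $I(G)=I(H)$, and $G<H$ if $G\le H$ but $G\not\equiv H$. A subgraph $G$ of $H$ satisfies $G\le H$. An I-map $H$ of $p$ is *inclusion optimal* if no CG $G<H$ is an I-map of $p$. A *compositional graphoid* is a set of statements closed under symmetry, decomposition, weak union, contraction, intersection and composition.

The next two operations are those of Sonntag and Peña (2012).

**Definition 1. Feasible Split.** Partition a component into a connected set $U$ and a remainder $L$. The split directs all edges between them from $U$ to $L$. It is feasible iff $sp_G(U)$ is complete and each of its nodes is adjacent to all of $U\cup pa_G(U)$.

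**Definition 2. Feasible Merging.** Let $U$ and $L$ be components. The merging makes all edges from $U$ to $L$ bidirected. It is feasible iff the children of $U$ in $L$ form a complete set, each of them has all of $U\cup pa_G(U)$ as parents, and no descending path leads from $U$ to $pa_G(L)\setminus U$.

**Definition 3. Meek Sequence.** A Meek sequence is a sequence of CGs in which each arises from the previous one by adding an edge, by a feasible split or by a feasible merging. We write $G\rightsquigarrow H$ if such a sequence leads from $G$ to $H$.

*Meek's conjecture* for CGs states that $G\le H$ implies $G\rightsquigarrow H$. We use the following known results.

- **F1.** $G\equiv H$ iff $G$ and $H$ have the same adjacencies and unshielded colliders (Wermuth and Sadeghi, 2012, Theorem 1).
- **F2.** The *augmented graph* of a CG joins two nodes iff a collider path joins them. We have $X\perp_G Y|Z$ iff $Z$ separates $X$ from $Y$ in the augmented graph of $G[An_G(X\cup Y\cup Z)]$ (Richardson, 2003).
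- **F3.** $I(G)$ is a compositional graphoid. A CG $H$ is an I-map of a compositional graphoid iff the latter contains $x\perp y\,|\,An_H(\{x,y\})\setminus\{x,y\}$ for all nonadjacent $x,y$ (Sadeghi and Lauritzen, 2014).
- **F4.** Feasible splits and mergings preserve equivalence, and they connect any two equivalent CGs. Each class has a unique minimal set of bidirected edges. It is contained in every member, and it is reached by splitting as long as possible (Sonntag and Peña, 2012, Section 3 and online appendix).
- **F5.** If $D'\le D$ are DAGs, then $D'$ can be transformed into $D$ through DAGs by edge additions and equivalence preserving edge reversals (Chickering, 2002).

By F4, $G\rightsquigarrow H$ implies $G\le H$. If also $G\not\equiv H$, then some CG equivalent to $H$ has a $G$-removable edge, namely the last edge added.

A *chain* $\beta$ is an ordered partition of $V$ into blocks. We write $x\prec_\beta y$ if $x$ is in an earlier block than $y$, and $x\preceq_\beta y$ if it is in an earlier or the same block. The chain *respects* $G$ if $x\prec_\beta y$ for every edge $x\to y$ of $G$. It is *consistent* with $G$ if, in addition, every bidirected edge lies within a block. A set of adjacencies can be oriented consistently with $\beta$ in exactly one way, and the result is a CG.

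For $x\preceq_\beta y$, let $past_\beta(x,y)=\{z\neq x: z\prec_\beta y\}$. Let $M_\beta$ be the CG consistent with $\beta$ in which $x$ and $y$ are adjacent iff $x\perp y\,|\,past_\beta(x,y)$ is not in $M$. For $M=I(G)$ we write $G_\beta$. Peña (2011) uses the analogous graph for the LWF interpretation. The next lemma is a form of the pairwise Markov properties studied by Sadeghi and Wermuth (2016).

**Lemma 1.** *Let $M$ be a compositional graphoid and $H$ a CG consistent with $\beta$.*

*(a) $H$ is an I-map of $M$ iff it contains $M_\beta$. In that case its $M$-removable edges are exactly those outside $M_\beta$.*

*(b) If $H$ is an I-map of $M$, an edge $x\circ\!\!\to y$ is $M$-removable iff $x\perp y\,|\,pa_H(y)\setminus\{x\}$ is in $M$.*

*Proof.* Let $x\preceq_\beta y$, $A=\{z:z\prec_\beta y\}$ and $P=pa_H(y)$.

(a) Let $x$ and $y$ be nonadjacent in $H$. The set $A\cup\{x,y\}$ is closed under parents, and in the subgraph it induces all edges at $y$ are directed into $y$. So no collider path joins $x$ and $y$ there, and F2 gives $x\perp_H y\,|\,past_\beta(x,y)$. Hence an I-map contains $M_\beta$.

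Conversely, let $H$ contain $M_\beta$. By intersection, $M$ contains
$$y\perp A\setminus P\,|\,P. \tag{1}$$
For nonadjacent $x,y$, the set $S=An_H(\{x,y\})\setminus\{x,y\}$ satisfies $P\subseteq S\subseteq A\setminus\{x\}$. If $x\in A$, then $x\perp y|S$ follows from (1) by weak union and decomposition. Otherwise (1) gives $y\perp A\setminus S|S$, and contraction with $x\perp y|A$ gives $x\perp y|S$. Now apply F3.

(b) By (a), the edge is removable iff $x\perp y\,|\,A\setminus\{x\}$. Given (1), this statement and $x\perp y\,|\,P\setminus\{x\}$ are both equivalent to $y\perp (A\setminus P)\cup\{x\}\,|\,P\setminus\{x\}$. If $x\in P$, this follows by intersection and contraction, respectively. If $x\leftrightarrow y$, it follows by contraction and composition. □

The lemma shows that $G\le H$ can be checked in polynomial time. Its proof shows that nonadjacent nodes are always separated by some set. Thus $G\le H$ implies that every adjacency of $G$ is in $H$.

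## 3 Failure of Meek's conjecture

In this section we first show that neighbouring models can differ by many edges. We then show that it is hard to tell whether a Meek sequence exists.

**Theorem 1.** *For every $k\ge2$ there are CGs $G<H$ on $k+3$ nodes such that $H$ has $k$ more edges than $G$ and no CG $K$ satisfies $G<K<H$. In particular, Meek's conjecture is false.*

*Proof.* Let $G$ have the edges $u\leftrightarrow s_i\leftrightarrow r$ for $i=1,\dots,k$, and the edge $u\to w$. Obtain $H$ by replacing $u\to w$ with $u\leftrightarrow w$ and adding $w\leftrightarrow s_i$ for all $i$. The nonadjacent pairs of $H$ are $\{s_i,s_j\}$, $\{u,r\}$ and $\{w,r\}$. The empty set separates each of them in $G$, so $G\le H$ by Lemma 1.

Let $G\le K\le H$. An unshielded path of $K$ whose ends are nonadjacent in $H$ is a collider, because the empty set separates its ends. Applied to $(s_i,u,s_j)$, $(s_i,r,s_j)$ and $(u,s_i,r)$, this shows that $K$ contains $u\leftrightarrow s_i\leftrightarrow r$ for all $i$. If $w$ is adjacent in $K$ to every $s_i$, it also shows that $K\equiv H$, by F1.

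Otherwise some set separates $w$ from some $s_j$ in $K$. This set separates them in $G$ too, so it contains $u$. Hence $(w,u,s_j)$ is not a collider in $K$, and $K$ contains $u\to w$. If $w$ were adjacent to some $s_i$, then $(w,s_i,r)$ would be a collider, and $u\to w\circ\!\!\to s_i\leftrightarrow u$ would be a semi-directed cycle. Therefore $K=G$. □

Call an I-map $H$ of $p$ a *trap* if it is not inclusion optimal, although no equivalent CG has a $p$-removable edge. The CG $H$ in Theorem 1 is a trap for every $p$ faithful to $G$, i.e. with $I(p)=I(G)$. Such distributions exist for every CG (Richardson and Spirtes, 2002). Traps also occur when $G$ is a DAG.

**Example 1.** Let $G$ consist of $q\to a\leftarrow c\to b\leftarrow r$ and $a\to w$. Let $H$ have the complete component $\{a,b,w\}$, the edges $q\to a$, $q\to w$ and $r\to b$, and directed edges from $q,r,a,b$ to $c$. Lemma 1 with the chain $(\{q,r\},\{a,b,w\},\{c\})$ gives $G<H$.

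Let $K\equiv H$. The unshielded colliders $(q,a,b)$, $(q,w,b)$, $(r,b,a)$ and $(r,b,w)$ force $a\leftrightarrow b\leftrightarrow w$, and hence $a\leftrightarrow w$. The unshielded non-collider $(w,a,c)$ then forces $a\to c$. Since $q$, $r$ and $b$ have descending paths to $a$, we get $pa_K(c)=\{q,r,a,b\}$. In $G$, the node $c$ is connected to each of these four nodes given the other three.

Every other edge of $K$ has an arrowhead at $a$, $b$ or $w$, whose parents lie in $\{q,r\}$. Its ends are joined in $G$ by a path with no colliders and no inner node in $\{q,r\}$. By Lemma 1(b), no edge of $K$ is $G$-removable. So $H$ is a trap for every $p$ faithful to $G$.

The hardness proof needs one case in which the conjecture is true.

**Lemma 2.** *If $D$ is a DAG, $H$ has only bidirected edges and $D\le H$, then $D\rightsquigarrow H$.*

*Proof.* Let $E$ be the set of pairs $\{x,y\}$ with $An_D(x)\cap An_D(y)\neq\emptyset$. The empty set does not separate such a pair in $D$, so the pair is adjacent in $H$. Let $v_1,\dots,v_n$ be a topological order of $D$. Let $K_i$ consist of the edges of the transitive closure of $D$ whose tail is among $v_1,\dots,v_i$, together with bidirected edges for the pairs of $E$ within $\{v_{i+1},\dots,v_n\}$. Edge additions lead from $D$ to $K_n$ and from $K_0$ to $H$.

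In $K_i$, the node $v_i$ is a component by itself. Its children form a complete set within one component $L$, and they share all its parents by transitivity. No node after $v_i$ has children. Hence, if $v_i$ has children, merging $\{v_i\}$ and $L$ is feasible. Adding the missing bidirected edges at $v_i$ then gives $K_{i-1}$. □

**Theorem 2.** *Given CGs $G\le H$, deciding whether $G\rightsquigarrow H$ is NP-complete. This holds even if every component of $G$ has at most two nodes and $H$ has only bidirected edges.*

*Proof.* A certificate lists the graphs just before and after each of the fewer than $n^2$ edge additions. By F1 and F4 it can be checked in polynomial time.

For hardness, take a 3-CNF formula with three distinct variables in each clause. Replace each clause $(m_1,m_2,m_3)$ by the four ordered clauses $(z_1,z_2,z_3)$ and $(\neg z_i,m_i)$ for $i=1,2,3$, where $z_1,z_2,z_3$ are new variables private to that clause. The resulting formula $\Phi$ is satisfiable iff the original one is. Draw an arc between the variables of any two consecutive literals in a clause of $\Phi$. This digraph is acyclic. For each clause, the only directed path from its first variable to its last is the one given by the clause itself.

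The CG $G$ has a node for each literal, and an edge $x\leftrightarrow\neg x$ for each variable $x$. For each clause $c=(\ell_1,\dots,\ell_r)$ of $\Phi$ it has three further nodes $s_c,s'_c,t_c$, the edge $s'_c\to\ell_1$, and the *clause path*
$$s_c\to\ell_1\leftrightarrow\neg\ell_1\to\ell_2\leftrightarrow\neg\ell_2\to\cdots\to\ell_r\leftrightarrow\neg\ell_r\to t_c .$$
However the bidirected edges are directed, the clause path is the only possible directed path from $s_c$ to $t_c$. The same holds with $s'_c$ in place of $s_c$.

The CG $H$ has a bidirected edge between any two nodes, except within the triples $\{s_c,s'_c,t_c\}$. In $G$, a path without colliders that starts at $s_c$ or $s'_c$ is a directed path. So the empty set separates the nodes of each triple, and $G\le H$ by Lemma 1.

*Assume that $\Phi$ is satisfiable*, and fix a satisfying assignment. For each false literal $\ell$, add edges from the parents of $\ell$ to $\neg\ell$, and split the component into $\ell\to\neg\ell$. These splits are feasible, and the result is a DAG $D$. The added edges only shortcut directed paths. Each clause contains a true literal, so one edge of its clause path now points backwards. Hence $D$ has no directed path from $s_c$ or $s'_c$ to $t_c$, and $s_c$ and $s'_c$ still have no parents. So $D\le H$ by Lemma 1, and Lemma 2 gives $G\rightsquigarrow D\rightsquigarrow H$.

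*Assume that $G=G_0,\dots,G_N=H$ is a Meek sequence.* Adjacencies are never lost, so each triple $\{s_c,s'_c,t_c\}$ stays pairwise nonadjacent throughout. If the edge $x\leftrightarrow\neg x$ ever becomes directed, declare false the literal at its tail on the first such occasion. Assign the other variables arbitrarily. Call such an edge *intact* in $G_i$ if it is bidirected in all of $G_0,\dots,G_i$.

Suppose that all literals of some clause $c$ are false. We claim that each $G_i$ contains a path $u_1,\dots,u_m=t_c$ with $m\ge2$ such that:

1. $s_c\circ\!\!\to u_1$ and $s'_c\circ\!\!\to u_1$;
2. each step is either $u_j\to u_{j+1}$, or an intact edge for which $u_j$ is the false literal;
3. the last step is directed.

In $G_0$, take the clause path without $s_c$. An edge addition preserves the three conditions. So does a split: unshielded colliders are preserved, and an intact edge that becomes directed has its tail at the false literal.

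Consider a merging of $U$ and $L$. If no step of the path goes from $U$ to $L$, the path is unaffected. Otherwise, since the path is descending in a CG, its nodes in $U$ form one segment $u_h,\dots,u_j$, and $u_j\to u_{j+1}$ is the only step from $U$ to $L$. By feasibility, all of $U\cup pa(U)$ are parents of $u_{j+1}$.

Case 1: $h>1$. Then $u_{h-1}\in pa(U)$, so the edge $u_{h-1}\to u_{j+1}$ exists and survives the merging. Delete $u_h,\dots,u_j$ from the path.

Case 2: $h=1$. Then $s_c$ and $s'_c$ lie in $U\cup pa(U)$, so they are parents of $u_{j+1}$. In particular $u_{j+1}\neq t_c$. Delete $u_1,\dots,u_j$ from the path.

In both cases the three conditions hold after the merging, which proves the claim. But $H$ has no directed edge, which contradicts condition 3. Hence the assignment satisfies $\Phi$. □

## 4 Cases where the conjecture holds

In this section we show that the conjecture holds when $H$ keeps the directed edges of $G$, and when $H$ is a DAG. Both results rest on an explicit description of $G_\alpha$ for chains $\alpha$ that respect $G$.

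For distinct nodes $x\preceq_\alpha y$, an *$\alpha$-link* from $x$ to $y$ is a walk in $G$ of the form
$$x\circ\!\!\to z_1\leftrightarrow\cdots\leftrightarrow z_r=y,\qquad r\ge1,\quad z_1,\dots,z_{r-1}\prec_\alpha y .$$
Nodes may repeat. Starting from the last occurrence of $x$ and cutting out loops turns any link into one that is a path.

**Lemma 3.** *Let $\alpha$ respect $G$. Distinct nodes $x\preceq_\alpha y$ are adjacent in $G_\alpha$ iff $G$ has an $\alpha$-link from $x$ to $y$. Consequently:*

*(a) Every edge of $G_\alpha$ between different components of $G$ has the form $x\to y$ with $x\in pa_G(co_G(y))$.*

*(b) If $\{y\}$ is a component of $G$, then $y$ has the same parents in $G$ and $G_\alpha$.*

*(c) If $x\to y\to z$ is in $G_\alpha$ and $co_G(y)=co_G(z)$, then $x\to z$ is in $G_\alpha$.*

*Proof.* The set $past_\alpha(x,y)\cup\{x,y\}$ is closed under parents in $G$. By F2, $x$ and $y$ are adjacent in $G_\alpha$ iff they are joined in $G$ by a collider path whose inner nodes precede $y$. The last edge of such a path is not directed out of $y$, since $\alpha$ respects $G$. So the path is a link.

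For (a), a link between different components starts with $x\to z_1$, where $z_1\in co_G(y)$ and $x\prec_\alpha z_1\preceq_\alpha y$. For (b), every link to $y$ is a single directed edge. For (c), the link from $y$ to $z$ is entirely bidirected, and appending it to the link from $x$ to $y$ gives a link from $x$ to $z$. □

**Lemma 4.** *If $\alpha$ respects $G$, then $G\rightsquigarrow G_\alpha$.*

*Proof.* We use downward induction on the number of components. If each component lies within one block, then $G_\alpha=G$. Otherwise let $C$ be a component that meets several blocks, and let $B$ be the first of these blocks. Let $U$ be a component of $G[C\cap B]$ and let $N=sp_G(U)$. All nodes of $U$ precede all nodes of $N$.

Add the missing bidirected edges within $N$ and between $U$ and $N$, and the missing directed edges from $pa_G(U)$ to $N$. Each new edge lies within $C$ or goes from $pa_G(C)$ into $C$, so the graph remains a CG. Splitting $U$ from $C\setminus U$ is now feasible. The resulting CG $G'$ has more components than $G$, and $\alpha$ respects it. By induction, $G\rightsquigarrow G'\rightsquigarrow G'_\alpha$.

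It remains to show that $G'_\alpha$ is a subgraph of $G_\alpha$. Take an $\alpha$-link of $G'$ that ends at $y$. Each of its edges that is not in $G$ has the form $v\circ\!\!\to a$, with $a\in N$ and $v\in N\cup U\cup pa_G(U)$. Replace it by a walk $v\circ\!\!\to\cdots\leftrightarrow a$ in $G$ whose inner nodes lie in $U$. This walk is entirely bidirected unless $v\in pa_G(U)$, and in that case the replaced edge was the first of the link. The inserted nodes precede $a$, and $a\preceq_\alpha y$. So we obtain an $\alpha$-link of $G$. □

**Lemma 5.** *If $G\le D$ and $D$ is a DAG, then some total order $\pi$ respects $G$ and satisfies $G_\pi\le D$.*

*Proof.* Let $\tau=(v_1,\dots,v_n)$ be a topological order of $D$, and put $A_k=An_G(\{v_1,\dots,v_k\})$. These sets are nested and closed under parents. So there is a total order $\pi$ that respects $G$ and has every $A_k$ as an initial segment. The graph $F=G_\pi$ is a DAG that is consistent with $\pi$ and contains the directed edges of $G$. Hence $An_F(\{v_1,\dots,v_k\})=A_k$.

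A collider path of $F[A_k]$ has the form $x\to m$ or $x\to m\leftarrow y$. Replacing its edges by $\pi$-links gives a walk in $G[A_k]$ on which every inner node is a collider, and this walk can be shortened to a collider path. So the augmented graph of $F[A_k]$ is contained in that of $G[A_k]$.

By F2, for $j<k$, a statement $v_j\perp v_k\,|\,past_\tau(v_j,v_k)$ that holds in $G$ also holds in $F$. Thus $F_\tau$ is a subgraph of $G_\tau$, which is a subgraph of $D$. Lemma 1 gives $F\le D$. □

**Theorem 3.** *Let $G\le H$. If $H$ contains every directed edge of $G$, or if $H$ is a DAG, then $G\rightsquigarrow H$.*

*Proof.* In the first case, any chain $\alpha$ consistent with $H$ respects $G$. Then $G\rightsquigarrow G_\alpha$ by Lemma 4, and $G_\alpha$ is a subgraph of $H$ by Lemma 1. In the second case, $G\rightsquigarrow G_\pi\le H$ by Lemmas 4 and 5, and $G_\pi\rightsquigarrow H$ by F5 and F4. □

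## 5 Learning algorithm

In this section we give a greedy search that never ends in a trap. We prove its correctness and then bound its running time.

---

**Learning Algorithm**

The input is a probability distribution $p$ and a DAG $D_0$ that is an I-map of $p$, for example a complete DAG. The output is an inclusion optimal CG for $p$.

1. Let $H=D_0$
2. While some CG equivalent to $H$ has a $p$-removable edge
3. &emsp; Among these CGs, choose one whose set of bidirected edges is minimal wrt inclusion, and call it $H$
4. &emsp; Remove $p$-removable edges from $H$, one at a time, until none is left
5. Apply feasible splits to $H$ while possible
6. Return $H$

Algorithm 1: Learning algorithm

---

All choices left open are arbitrary. By F4, line 3 can be carried out by feasible splits and mergings. When $I(p)$ is a compositional graphoid, removability is a single independence test by Lemma 1(b). For a general $p$ it is a set of local tests, given in the proof of Theorem 5. It can also be decided by any score that prefers I-maps to other graphs and prefers the smaller of two nested I-maps.

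The minimality in line 3 cannot be dropped. Without it, the search can reach any trap $K$ from a complete DAG in one round: it switches to the complete CG consistent with a chain of $K$ and removes the edges outside $K$.

The idea of the proof is that, for every I-map $G$ below the current graph, the current graph is a DAG or is equivalent to some $G_\alpha$ with $\alpha$ respecting $G$. Call a component *free* if it is complete and all its nodes have the same parents. Call $D$ a *minimal DAG above $G$* if $D$ is a DAG, $G\le D$, and no DAG $D'$ satisfies $G\le D'<D$.

**Lemma 6.** *Let $H_1\equiv H_2$ and $bi(H_1)=bi(H_2)$. If $x\to y$ is in $H_1$ and $y\to x$ is in $H_2$, then the components of $x$ and $y$ are free in both graphs.*

*Proof.* By symmetry it suffices to treat the component $L$ of $y$. As there are no semi-directed cycles, all edges between $x$ and $L$ point into $L$ in $H_1$ and into $x$ in $H_2$. If $x$ is adjacent to $z\in L$ and $z\leftrightarrow z'$, then $(x,z,z')$ is a collider in $H_1$ only, so $x$ is adjacent to $z'$ by F1. Hence $x$ is adjacent to all of $L$.

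Assume that $w\circ\!\!\to z\leftrightarrow z'$ is an unshielded collider with $z\in L$. It is then present in both graphs, and $w\neq x$. The path $(w,z,x)$ is a collider in $H_1$ only, so $w$ is adjacent to $x$. Since $w\circ\!\!\to z\to x$ is in $H_2$, so is $w\to x$. Then $w\to x\leftarrow z'$ is an unshielded collider in $H_2$ but not in $H_1$, which contradicts F1.

So no such collider exists. It follows that the connected set $L$ is complete, and that in either graph a parent of one of its nodes is a parent of all. □

**Lemma 7.** *Let $G\le H\le D$, where $D$ is a minimal DAG above $G$. Then no edge with an arrowhead in a free component of $H$ is $G$-removable.*

*Proof.* Assume that $x\circ\!\!\to y$ is $G$-removable and $y$ is in a free component $L$. Splitting a single node off a free component is feasible and leaves a free component. Split off $y$, and then $x$ if $x\in L$, omitting the split when the node is already alone.

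If $x\notin L$, the edge $x\to y$ remains and the parents of $y$ are unchanged. If $x\in L$, the edge becomes $y\to x$, and the other parents of $x$ are $pa_H(y)$. In both cases the edge is still $G$-removable by Lemma 1(b). We may therefore assume that the removable edge $e$ points into a component of $H$ that consists of one node.

By Lemma 5, some total order $\pi$ respects $H$ and satisfies $G\le H\le H_\pi\le D$. By Lemma 3(b), the head of $e$ has the same parents in the DAG $H_\pi$ as in $H$. So $e$ is $G$-removable from $H_\pi$ by Lemma 1(b). Then $G\le H_\pi-e<D$, which contradicts the minimality of $D$. □

The next lemma is the key step. It combines the edge marks of two equivalent CGs, adapting a device from the proof of Theorem 1 of Sonntag and Peña (2012).

**Lemma 8.** *Let $D$ be a minimal DAG above $G$, let $\alpha$ respect $G$, and let $G_\alpha\equiv H_1\le D$. Let $\beta$ be consistent with $H_1$. Then there are a chain $\delta$ that respects $G$ and a CG $H_2$ consistent with $\delta$ such that:*

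*(a) $H_2\equiv H_1$ and $bi(H_2)\subseteq bi(H_1)$.*

*(b) Every adjacency of $G_\delta$ is an adjacency of $G_\beta$.*

*(c) If $bi(H_2)=bi(H_1)$, then $G_\delta\equiv G_\beta$.*

*Proof.* Order the components of $G$ consistently with $G$, and subdivide each of them according to $\beta$. The resulting chain $\delta$ respects $G$. Let $H_2$ have the adjacencies of $H_1$, oriented consistently with $\delta$. Call an edge *internal* if its ends lie in the same component of $G$, and *external* otherwise. Then $H_2$ agrees with $H_1$ on internal edges. By Lemma 3(a), it agrees with $G_\alpha$ on external edges.

(a) The external edges of $H_2$ are directed, so $bi(H_2)\subseteq bi(H_1)$. Consider an unshielded path $(x,m,y)$. If both its edges are internal, or both are external, it appears in $H_2$ as it does in $H_1$ or $G_\alpha$. Otherwise let the edge between $x$ and $m$ be the external one.

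If that edge is $m\to x$, the path is a non-collider in both $G_\alpha$ and $H_2$. If it is $x\to m$, then Lemma 3(c) rules out $m\to y$ in $G_\alpha$. The path is then a collider in $G_\alpha$, hence in $H_1$, and hence in $H_2$. By F1, $H_2\equiv H_1$.

(b) Let $x\preceq_\delta y$ be adjacent in $G_\delta$, and take a $\delta$-link from $x$ to $y$ that is a path. Its inner nodes lie in $co_G(y)$ and precede $y$ in $\delta$, so they also precede $y$ in $\beta$. They therefore belong to the conditioning set that defines the adjacency of $x$ and $y$ in $G_\beta$. As they are all colliders, the path is connecting given that set.

(c) The graphs $H_1$ and $H_2$ now have the same components, and both lie between $G$ and $D$. Call a component *fixed* if every edge with an end in it is the same in both graphs. By Lemma 6, all other components are free in both graphs. By Lemma 7, a $G$-removable edge $x\circ\!\!\to y$ of either graph thus has $y$ in a fixed component. By Lemma 1(b), it is then $G$-removable in both. So, by Lemma 1(a), $G_\beta$ and $G_\delta$ arise from $H_1$ and $H_2$ by deleting the same edges.

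Consider an unshielded path $(x,m,y)$ of $G_\beta$ and $G_\delta$. If it is unshielded in $H_1$, then by (a) it is a collider in both graphs or in neither. Otherwise we may assume that the deleted edge is $x\circ\!\!\to y$, with $y$ in a fixed component. The edge between $m$ and $y$ is then the same in both graphs.

Case 1: $m\to y$. The path is a non-collider in both graphs.

Case 2: $m\leftrightarrow y$. Then $m$ is in a fixed component, so the path is the same in both graphs.

Case 3: $y\to m$. Both $H_1$ and $H_2$ contain $x\circ\!\!\to y\to m$, and hence $x\to m$. The path is a collider in both graphs.

By F1, $G_\delta\equiv G_\beta$. □

**Theorem 4.** *Let $p$ be any probability distribution. Each time line 2 is reached, $G\rightsquigarrow H$ holds for every I-map $G$ of $p$ with $G\le H$. Consequently, Algorithm 1 returns an inclusion optimal CG for $p$, with the minimal set of bidirected edges of its class. If $p$ is faithful to a CG, the output is equivalent to that CG.*

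*Proof.* Every round removes an edge, so the algorithm terminates. Let $H^0,\dots,H^T$ be the successive graphs at line 2. They are I-maps of $p$, and $H^{s+1}<H^s$. Let $d$ be the first index such that no DAG equivalent to $H^d$ has a $p$-removable edge. Before that index, line 3 must choose a DAG. So $H^0,\dots,H^d$ are DAGs. Put $D=H^d$.

Fix $t$ and an I-map $G$ of $p$ with $G\le H^t$. Note that every $G$-removable edge is $p$-removable. If $t\le d$, then $G\rightsquigarrow H^t$ by Theorem 3.

Let $t>d$. Then $D$ is a minimal DAG above $G$. Otherwise F5 would give a DAG equivalent to $D$ with a $G$-removable edge. We show by induction, for $s=d,\dots,t$, that
$$H^s\equiv G_\alpha\quad\text{for some chain }\alpha\text{ that respects }G. \tag{2}$$
For $s=d$ this follows from Lemma 5 and the minimality of $D$.

Assume (2) for some $s<t$. Let $H_1\equiv H^s$ be the CG chosen in line 3, and let $\beta$ be consistent with it. The graph $H^{s+1}$ is a proper subgraph of $H_1$, satisfies $G\le H^{s+1}$, and has no $G$-removable edge. Hence $H^{s+1}=G_\beta$ by Lemma 1(a).

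Take $\delta$ and $H_2$ from Lemma 8. By parts (a) and (b), $H_2$ is equivalent to $H^s$ and has an edge outside $G_\delta$. This edge is $G$-removable and thus $p$-removable, so $H_2$ was among the CGs considered in line 3. Since $bi(H_2)\subseteq bi(H_1)$ and $bi(H_1)$ was minimal, the two sets are equal. Part (c) now gives $H^{s+1}=G_\beta\equiv G_\delta$, which proves (2). By Lemma 4 and F4, $G\rightsquigarrow H^t$.

For $t=T$, the Meek sequence contains no edge addition, because no CG equivalent to $H^T$ has a $p$-removable edge. So every I-map $G\le H^T$ of $p$ is equivalent to $H^T$, i.e. $H^T$ is inclusion optimal. By F4, line 5 preserves the class and reaches its minimal set of bidirected edges. Finally, if $I(p)=I(G)$, then $G$ is an I-map of $p$ with $G\le H^T$, so $G\equiv H^T$. □

An equivalence class can be exponentially large, but the algorithm does not have to enumerate it.

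**Theorem 5.** *If every node of $D_0$ has at most $k$ parents, then Algorithm 1 can be run in time $2^{O(k)}n^{O(1)}$ with an independence oracle for $p$. Each query involves at most $k+1$ variables.*

*Proof.* There are at most $kn$ rounds. Every I-map $K$ considered satisfies $K\le D_0$. Let $L$ be a component of $K$ and $P=pa_K(L)$.

First, $L\cup P$ is small. Let $v$ be its last node in a topological order of $D_0$. Every other node of $L\cup P$ is joined to $v$ by a collider path of $K$ within $L\cup P$, and so it is a parent of $v$ in $D_0$ by Lemma 1. Hence $|L\cup P|\le k+1$, and at most $n3^{k+1}$ pairs $(L,P)$ need to be considered. In particular, feasible splits can be found by exhaustive search.

Secondly, removability is local. Fix a chain consistent with a CG. The CG is an I-map of $p$ iff, for every block $B$ and every connected $S\subseteq B$,
$$S\perp_p (A\cup B)\setminus(S\cup sp(S)\cup pa(S))\;|\;pa(S), \tag{3}$$
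where $A$ is the union of the earlier blocks. Indeed, these statements are separations by F2. By decomposition and weak union they imply the ordered local Markov property, which is equivalent to the global one (Richardson, 2003).

Apply this to $K-e$, where $e$ has an arrowhead in $L$, with the components of $K$ as blocks. Only the statements for $B=L$ are new. Since $L\perp_p A\setminus P\,|\,P$ already holds, contraction allows $A$ to be replaced by $P$ in (3). So the removability of $e$ depends only on $L$, $P$ and the adjacencies, and it is decided by at most $2^{k+1}$ queries within $L\cup P$.

Thirdly, few sets of bidirected edges matter in line 3. By splitting, compute a CG $K^*\equiv H$ with the minimal set $B^*$ of bidirected edges. Let $K\equiv H$ have a removable edge with an arrowhead in $L$. Give every bidirected edge of $K$ outside $L$ the form it has in $K^*$. The result is a CG, since the components other than $L$ are only subdivided along a chain of $K^*$. It is equivalent to $K$, since no arrowhead is added and those in unshielded colliders are kept. It has the same $L$ and $P$, so it still has a removable edge. Its set of bidirected edges is $B^*\cup E(L)\subseteq bi(K)$, where $E(L)$ is the set of adjacencies within $L$.

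It therefore suffices to decide, for each pair $(L,P)$, whether some CG equivalent to $H$ has exactly the bidirected edges $B^*\cup E(L)$ and has $L$ as a component with parents $P$. Among such CGs with a removable edge, one with the fewest bidirected edges is a valid choice in line 3.

Finally, we decide this by a peeling argument in the style of Dor and Tarsi (1992). The set $B^*\cup E(L)$ determines the components. Discard the pair if $L$ is not one of them, or if some node of $P$ has no neighbour in $L$. Otherwise $P$ prescribes the direction of every edge between $L$ and the rest, and only the order of the components remains to be found.

Let $R$ be the union of the components not yet placed. Place a component $Q\subseteq R$ last among them if two conditions hold:

1. no edge between $Q$ and $R\setminus Q$ is prescribed to leave $Q$;
2. each unshielded path in $R$ that meets $Q$ is a collider in $H$ iff its middle node is in $Q$.

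If all components get placed, the order is valid by F1. If a valid order exists, its last component within $R$ always meets both conditions, so the procedure never gets stuck. It takes polynomial time per pair. □

## 6 Conclusion

We have shown that Meek's conjecture is false for multivariate regression CGs. No bound on the number of edges added per step restores it, and recognising the pairs for which it holds is NP-complete. We have also shown that greedy search does not need the full conjecture. If the search starts from a DAG and keeps the set of bidirected edges minimal whenever it moves within an equivalence class, the conjecture holds at every round. The search then returns an inclusion optimal CG for every distribution.

## 7 Further Work

Our guarantees assume correct decisions about removability, so the behaviour of Algorithm 1 on finite samples remains to be studied. Without faithfulness there can be several inclusion optimal classes, and the algorithm need not find one with the fewest edges. It would be useful to know which of them it can reach. Finally, Example 1 shows that the conjecture fails when $G$ is a DAG, but we do not know whether Theorem 2 holds under this restriction.
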